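# A Short Analysis of Best-of-both-worlds Bandits with Excessive Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the best-of-both-worlds regret bounds of Masoudian, Zimmert, and Seldin for bandits with arbitrary delays. The original proof controls the drift of the played distribution by a double induction, passes to a drifted regret, and returns to the true regret by rearranging the arrivals. We need none of these steps. We compare the played distribution with the one the learner would compute if its outstanding observations had arrived, and prove two facts: (1) in expectation, the latter is coordinatewise at least $48/49$ of the former; (2) it exceeds four times the former, in some coordinate, in only $O(K)$ rounds on average, where $K$ is the number of arms. The usual analysis without delays then covers both regimes. The same proof shows that implicit exploration is unnecessary and that the extra factor $K^{1/3}$ in the adversarial bound can be removed.

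## 1 Introduction

**Table 1.** Regret bounds up to constants, in the notation of Sections 2 and 3. Here $G(c)=\min_{\mathcal S}\{|\mathcal S|+\sqrt{cD_{\bar{\mathcal S}}}\}$ and $S(c)=\min\{c\,d_{\max},G(c)\}$. Sums run over the suboptimal arms.

| Source | Adversarial | Stochastic |
|---|---|---|
| Zimmert and Seldin (2020) | $\sqrt{KT}+G(\log K)$ | none |
| Masoudian et al. (2024), reproved here | $\sqrt{KT}+G(\log K)+S(K^{2/3}\log K)+K\hat\sigma_{\max}$ | $\sum_i\big(\frac{\log T}{\Delta_i}+\frac{\hat\sigma_{\max}}{\Delta_i\log K}\big)+S(K^{2/3}\log K)+K\hat\sigma_{\max}$ |
| Same proof, simpler tuning | $\sqrt{KT}+G(\log K)$ | $\sum_i\big(\frac{\log T}{\Delta_i}+\frac{\hat\sigma_{\max}}{\Delta_i\log K}\big)+S(\log K)$ |

A bandit learner often has to act before it sees the outcomes of its earlier actions, and some outcomes may never be reported. It may also not know whether the losses are stochastic or adversarial. A best-of-both-worlds algorithm should have logarithmic regret in the first case and square-root regret in the second, and a few very long delays should spoil neither guarantee.

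Joulani et al. (2013) showed that, for stochastic losses, delays cost an additive term proportional to the maximal number of outstanding observations. For adversarial losses, Thune et al. (2019) proposed skipping rounds with very long delays. Zimmert and Seldin (2020) combined skipping with follow-the-regularized-leader (FTRL) and a hybrid regularizer, and obtained the optimal rate without prior knowledge of the delays.

Masoudian et al. (2022) proved best-of-both-worlds bounds for a retuning of that algorithm, assuming the maximal delay is known. Masoudian et al. (2024) removed the assumption by using skipping together with a form of the implicit exploration of Neu (2015). Their theorem is the subject of this paper. Later, Schlisselberg et al. (2025) obtained a better stochastic delay term with an algorithm based on elimination and testing. It takes the horizon as input and loses a factor $\sqrt{\log T}$ in the adversarial regime, so their result does not imply the theorem.

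Masoudian et al. (2024) process the losses in the order of *arrival*. This requires comparing distributions played at different times, handling cross terms between simultaneous arrivals, and spreading the arrivals out to recover the regret. We process the losses in the order of *play*, through an undelayed FTRL sequence. This device is familiar from adversarial analyses (Zimmert and Seldin, 2020; György and Joulani, 2021; van der Hoeven et al., 2023). The last of these keeps the two sequences close by a log-barrier tuned to the maximal delay. Our observation is that the sequences need not always be close, and that the rounds in which they are not are easy to count.

The contributions are as follows.

1. We prove the theorem of Masoudian et al. (2024), for their algorithm, with one FTRL inequality for both regimes. No lemma from earlier work is assumed.
2. We replace drift control by a counting argument that uses one Chernoff bound and one Markov bound (Lemma 3).
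3. At no extra cost, the proof covers a simpler tuning with the optimal adversarial rate. This answers their question of whether the factor $K^{1/3}$ can be reduced.

## 2 Problem setting

There are $K\ge2$ arms and an unknown horizon $T\ge2$. In round $t$ the learner draws an arm $I_t$ and suffers $\ell_{t,I_t}$, where $\ell_t\in[0,1]^K$. It sees $(t,\ell_{t,I_t})$ at the end of round $t+d_t$. The delays form an arbitrary fixed sequence of nonnegative integers, unknown to the learner. Write $d_{\max}=\max_{t\le T}d_t$, and $D_{\bar{\mathcal S}}=\sum_{t\in[T]\setminus\mathcal S}d_t$ for $\mathcal S\subseteq[T]$.

The loss vectors are either fixed in advance (the adversarial regime) or i.i.d. (the stochastic regime). Let $\mu_t=\mathbb E\ell_t$, and let $i^*$ minimize $\sum_{t\le T}\mu_{t,i}$. The pseudo-regret is
$$\overline{Reg}_T=\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i^*}).$$
In the stochastic regime the gaps are $\Delta_i=\mu_{t,i}-\mu_{t,i^*}$, and $i^*$ is assumed unique, as in Masoudian et al. (2024).

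## 3 Algorithm

The algorithm has a parameter $c\ge49\log K$. It maintains the set $P_t$ of *pending* rounds, those it is still waiting for at the start of round $t$. Its regularizer and loss estimates are
$$F_t(x)=-2\sqrt t\sum_i\sqrt{x_i}+\beta_t\sum_ix_i(\log x_i-1),\qquad \hat\ell_{s,i}=\frac{\ell_{s,i}\mathbb 1(I_s=i)}{\max\{x_{s,i},\lambda_s\}}.$$

> **Algorithm 1.** Start with $P_1=\varnothing$, $\mathcal D_0=0$, and $L^{obs}_1=0$. In round $t=1,2,\dots$:
>
> 1. Set $\hat\sigma_t=|P_t|$, $\ \mathcal D_t=\mathcal D_{t-1}+\hat\sigma_t$, $\ \beta_t=7\sqrt{\mathcal D_t/\log K}$, and $w_t=\sqrt{\mathcal D_t/c}$.
> 2. Let $x_t$ minimize $\langle x,L_t^{obs}\rangle+F_t(x)$ over the simplex, and draw $I_t\sim x_t$.
> 3. Skip every $s\in P_t$ with $t-s\ge w_t$.
> 4. Form $L^{obs}_{t+1}$ by adding to $L^{obs}_t$ the estimates $\hat\ell_s$ of all unskipped $s$ with $s+d_s=t$.
> 5. Let $P_{t+1}$ consist of all unskipped $s\le t$ with $s+d_s>t$.

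*With implicit exploration*, $\lambda_s=\exp\big(-\mathcal D_{s+d_s}/(\mathcal D_{s+d_s}-\mathcal D_s)\big)$, read as $0$ if $d_s=0$. *Without it*, $\lambda_s=0$. Let $S^*$ be the number of rounds skipped by the end of round $T$, and let $\hat\sigma_{\max}=\max_{t\le T}\hat\sigma_t$.

The algorithm of Masoudian et al. (2024) is the case $c=49K^{2/3}\log K$ with implicit exploration. They write $\gamma_t^{-1}$ for $\beta_t$ and $d^t_{\max}$ for $w_t$. Their pseudocode uses $\mathcal D_t$ in $F_t$ before computing it, so the timing within a round has to be fixed. We count pending rounds at the start of the round, as do their Appendices D and H and Zimmert and Seldin (2020). As in their update rule (3), a round that meets the skipping test is left out of $L^{obs}$.

## 4 Regret Bounds

**Theorem 1.** *Let $c\ge49\log K$. For every sequence of delays and losses, Algorithm 1 satisfies*
$$\overline{Reg}_T=O\Big(\sqrt{KT}+\min_{\mathcal S\subseteq[T]}\Big\{|\mathcal S|+\sqrt{D_{\bar{\mathcal S}}\log K}\Big\}+S^*+K\hat\sigma_{\max}\Big),$$
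*where*
$$S^*\le\min\Big\{4c\,d_{\max},\ \min_{\mathcal S\subseteq[T]}\big\{|\mathcal S|+2\sqrt{cD_{\bar{\mathcal S}}}\big\}\Big\}.\tag{1}$$
*In the stochastic regime it also satisfies*
$$\overline{Reg}_T=O\Big(\sum_{i\ne i^*}\Big(\frac{\log T}{\Delta_i}+\frac{\hat\sigma_{\max}}{\Delta_i\log K}\Big)+S^*+K\hat\sigma_{\max}\Big).$$
*The constants are absolute. Without implicit exploration, both bounds hold without the term $K\hat\sigma_{\max}$.*

The choice $c=49K^{2/3}\log K$ gives Theorem 1 of Masoudian et al. (2024). Their theorem prints the first term of (1) as $d_{\max}K^{1/3}\log K$, while their Table 1, Lemma 6, and proof have $K^{2/3}$. The latter is the correct exponent for that tuning. Indeed, if all delays equal $d\ge1$ and $T\ge cd$, then $\mathcal D_t\le dt$, so $w_t\le d$ for $t\le cd$, and every round $s\le(c-1)d$ is skipped.

The choice $c=49\log K$ without implicit exploration gives the last row of Table 1, with $S^*=O(d_{\max}\log K)$. Its adversarial bound is that of Zimmert and Seldin (2020), which cannot be improved in general (Masoudian et al., 2022).

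## 5 Analysis

We prove the stochastic bound in Section 5.1 and reuse its lemmas for the adversarial bound in Section 5.2. First we record some elementary facts.

The sets $P_t$, the skipping decisions, and $\beta_t,w_t,\lambda_t$ depend only on the delays, so they are deterministic. Call a round *kept* if it is not skipped by the end of round $T$. Set $\hat\ell_s=0$ for skipped rounds. Set $\lambda_s=0$ if $s$ is skipped or $s+d_s>T$. These conventions do not affect $x_1,\dots,x_T$.

Let $Q_t$ be the set of kept rounds in $P_t$. Step 3 and $c\ge49\log K$ give
$$t-s<w_t\ \text{ for } s\in Q_t,\qquad |Q_t|\le w_t\le\beta_t/49.\tag{2}$$
A round $r\in P_u$ is either $u-1$ or survived step 3 of round $u-1$. Hence $u-r\le w_u+1$, and so $\hat\sigma_u\le w_u+1$. If $0<t-s<w_t$, it follows that $\mathcal D_t-\mathcal D_s\le 2w_t^2=2\mathcal D_t/c$. Since $\beta_s/\beta_t\ge\mathcal D_s/\mathcal D_t$, we obtain
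$$\beta_t-\beta_s\le 2\beta_t/c\qquad\text{whenever }0<t-s<w_t.\tag{3}$$

For $0=a_0\le a_1\le\dots\le a_n$ and nonincreasing $\varphi\ge0$, we will use
$$\sum_{m=1}^n(a_m-a_{m-1})\varphi(a_m)\le\int_0^{a_n}\varphi(z)\,dz,\tag{4}$$
always omitting terms with zero increment. Finally, $\mathbb E_t$ denotes expectation given all draws and losses of the rounds before $t$, observed or not.

### 5.1 Stochastic Analysis

Define the *undelayed iterate* by
$$L_t=\sum_{s<t}\hat\ell_s=L^{obs}_t+\sum_{s\in Q_t}\hat\ell_s,\qquad y_t=\arg\min_{y}\ \langle y,L_t\rangle+F_t(y),$$
where the minimum is over the simplex. Write $\bar x_t=\mathbb Ex_t$ and $\bar y_t=\mathbb Ey_t$. The *undelayed regret* is
$$R_T=\sum_{t=1}^T\big(\langle\bar y_t,\mu_t\rangle-\mu_{t,i^*}\big).$$
The same expression with $\bar x_t$ in place of $\bar y_t$ equals $\overline{Reg}_T$. The next two lemmas compare the two sequences, and are proved at the end of this subsection.

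**Lemma 2 (Lower Comparison).** *For all $t$ and $i$ we have $\bar y_{t,i}\ge(1-\varepsilon_t)\bar x_{t,i}$, where $\varepsilon_t=|Q_t|/\beta_t\le1/49$, and $\varepsilon_t=0$ if $Q_t=\varnothing$.*

**Lemma 3 (Upper Comparison).** *Call round $t$ good if $y_{t,i}\le4x_{t,i}$ for all $i$, and bad otherwise. The expected number of bad rounds in $[T]$ is at most $66K$.*

In a good round, the estimate $\hat\ell_t$ is at most four times as large as it would be with importance weights taken from $y_t$. The usual FTRL calculation therefore applies to $y_t$. It is carried out in Appendix A and gives the following bound, where $H$ is the Shannon entropy, $\beta_0=0$, and $b_t=\beta_t-\beta_{t-1}$.

**Lemma 4 (Undelayed Regret).** *With $C_T=S^*+K\sum_{t\le T}\lambda_t+134K$,*
$$R_T\le35\sum_{t=1}^T\sum_{i\ne i^*}\sqrt{\bar y_{t,i}/t}+\sum_{t=1}^Tb_tH(\bar y_t)+C_T.$$

The last lemma is needed only with implicit exploration. Its proof is in Appendix B.

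**Lemma 5.** $\sum_{t\le T}\lambda_t\le4\hat\sigma_{\max}$.

We finish by self-bounding (Zimmert and Seldin, 2021). The estimate for the entropy term corresponds to Lemma 8 of Masoudian et al. (2022).

In the stochastic regime, $R_T=\sum_t\sum_{i\ne i^*}\Delta_i\bar y_{t,i}$, so Lemma 2 gives $\overline{Reg}_T\le\frac{49}{48}R_T$. For a distribution $p$ we have $p_{i^*}\log(1/p_{i^*})\le1-p_{i^*}$, and hence $H(p)\le\sum_{i\ne i^*}p_i\log(e/p_i)$. For $u,b,\Delta>0$, maximizing over $u$ shows that
$$35\sqrt{u/t}\le\frac{\Delta u}4+\frac{35^2}{t\Delta},\qquad bu\log\frac eu\le\frac{\Delta u}4+be^{-\Delta/(4b)}.$$
Put $V=49\hat\sigma_{\max}/\log K$. Then $b_t\beta_t\le\beta_t^2-\beta_{t-1}^2\le V$, so by (4),
$$\sum_{t:\,b_t>0}b_te^{-\Delta/(4b_t)}\le\sum_{t:\,b_t>0}b_te^{-\Delta\beta_t/(4V)}\le\frac{4V}\Delta.$$
Substituting into Lemma 4 gives
$$R_T\le\frac{R_T}2+\sum_{i\ne i^*}\frac{35^2(1+\log T)+4V}{\Delta_i}+C_T.$$
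The stochastic bound follows from Lemma 5 and $K\le2\sum_{i\ne i^*}1/\Delta_i$.

#### Proof of Lemma 2 (Lower Comparison)

The partial derivatives of $F_t$ are given by
$$g_t(u)=-\sqrt{t/u}+\beta_t\log u.$$
On $(0,1]$ this function is increasing and concave in $u$, and decreasing in $t$. Since $g_t(0+)=-\infty$, both $x_t$ and $y_t$ have positive coordinates. Thus there are Lagrange multipliers $\nu_t^{obs}$ and $\nu_t$ such that
$$g_t(x_{t,i})=\nu_t^{obs}-L^{obs}_{t,i},\qquad g_t(y_{t,i})=\nu_t-L_{t,i}\qquad\text{for all }i.\tag{5}$$
With $M_t=\sum_{s\in Q_t}\hat\ell_s\ge0$, subtraction gives
$$g_t(y_{t,i})-g_t(x_{t,i})=\nu_t-\nu_t^{obs}-M_{t,i}.\tag{6}$$

If $Q_t=\varnothing$, then $y_t=x_t$. Assume otherwise, so that $\beta_t>0$. Some arm has $y_{t,i}\ge x_{t,i}$, so (6) gives $\nu_t\ge\nu_t^{obs}$. For an arm with $y_{t,i}<x_{t,i}$, it follows that
$$\beta_t\log(y_{t,i}/x_{t,i})\ge g_t(y_{t,i})-g_t(x_{t,i})\ge-M_{t,i}.$$
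Hence $y_{t,i}\ge x_{t,i}(1-M_{t,i}/\beta_t)$ for every arm.

It remains to show that $\mathbb E[x_{t,i}\hat\ell_{s,i}]\le\bar x_{t,i}$ for $s\in Q_t$. Generate each $I_r$ from $x_r$ and a fresh uniform variable $U_r$. By induction, $x_1,\dots,x_t$ are functions of the pairs $(U_r,\ell_r)$ with $r+d_r<t$. For $s\in Q_t$, the variable $U_s$ is therefore independent of $(x_s,x_t)$, and
$$\mathbb E[x_{t,i}\hat\ell_{s,i}]\le\mathbb E\big[x_{t,i}\mathbb 1(I_s=i)/x_{s,i}\big]=\bar x_{t,i}.\qquad\blacksquare$$

#### Proof of Lemma 3 (Upper Comparison)

We show that a bad round requires a large recent rise of the multiplier $\nu$. Good rounds are very unlikely to produce such a rise, and each bad round produces less than half of a later bad round on average.

For a positive distribution $p$, let $\pi^r(p)$ be the distribution with weights proportional to $1/g_r'(p_i)=p_i\rho_r(p_i)$, where
$$\rho_r(u)=\Big(\tfrac12\sqrt{r/u}+\beta_r\Big)^{-1}.$$
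For any other positive distribution $q$, concavity gives $(g_r(q_i)-g_r(p_i))/g_r'(p_i)\le q_i-p_i$. Summing over $i$, we get
$$\sum_i\pi^r_i(p)\big(g_r(q_i)-g_r(p_i)\big)\le0.\tag{7}$$
This tangent inequality is also used by Masoudian et al. (2022, 2024). The function $\rho_r$ is increasing, and $\rho_r(u)\ge\sqrt u\,\rho_r(1)$ on $(0,1]$. Therefore
$$\pi_i^r(p)\le\frac{p_i}{\sum_jp_j^{3/2}}\le\sqrt K\,p_i.\tag{8}$$

**Increments of the multiplier.** By (5) and $g_r\ge g_{r+1}$,
$$g_r(y_{r+1,i})-g_r(y_{r,i})\ge\nu_{r+1}-\nu_r-\hat\ell_{r,i}.$$
Averaging with (7) gives
$$\nu_{r+1}-\nu_r\le\xi_r:=\langle\pi^r(y_r),\hat\ell_r\rangle.\tag{9}$$
We always have $\xi_r\ge0$ and $\mathbb E_r\xi_r\le1$. Whether $r$ is good is determined by the rounds before $r$. If it is good, then (8) gives $\xi_r\le\sqrt K\,y_{r,I_r}/x_{r,I_r}\le B$, where $B=4\sqrt K$.

**A necessary condition for a bad round.** Rounds with $Q_t=\varnothing$ are good. Fix $t$ with $K\le t\le T$ and $Q_t\ne\varnothing$. Put $s=\min Q_t$ and $W_t=\{s,\dots,t-1\}$. This window is deterministic, and $|W_t|<w_t\le\beta_t/49$ by (2).

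All kept rounds before $s$ have arrived, so $L_s\le L_t^{obs}$ coordinatewise. Let
$$h(u)=g_s(u)-g_t(u)=\frac{\sqrt t-\sqrt s}{\sqrt u}+(\beta_t-\beta_s)\log\frac1u.$$
By (5), $g_s(y_{s,i})-g_s(x_{t,i})\ge\nu_s-\nu_t^{obs}-h(x_{t,i})$. Apply (7), and then Chebyshev's sum inequality, noting that $\rho_s$ increases and $h$ decreases:
$$\begin{aligned}\nu_s-\nu_t^{obs}&\le\sum_i\pi_i^s(x_t)\,h(x_{t,i})\le\sum_ix_{t,i}\,h(x_{t,i})\\&\le(\sqrt t-\sqrt s)\sqrt K+(\beta_t-\beta_s)\log K\le\frac{3\beta_t}{49}.\end{aligned}\tag{10}$$
In the last step, the first term is at most $t-s\le\beta_t/49$ because $t\ge K$. The second is at most $2\beta_t/49$ by (3).

If $t$ is bad, some arm has $4x_{t,i}<y_{t,i}\le1$. Then (6) gives
$$\nu_t-\nu_t^{obs}>g_t(4x_{t,i})-g_t(x_{t,i})=\tfrac12\sqrt{t/x_{t,i}}+\beta_t\log4\ge\sqrt t+\beta_t.$$
Combining this with (9) and (10), a bad round satisfies
$$\sum_{r\in W_t}\xi_r>\sqrt t+\frac{46}{49}\beta_t\ge\big(\sqrt t+2|W_t|\big)+\frac{\beta_t}2.\tag{11}$$

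**Counting.** Let $\delta_r$ be the probability that round $r$ is bad. Split the sum in (11) into its good and bad rounds.

Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E_r\exp\big(\xi_r\mathbb 1(r\text{ good})/B\big)\le e^{2/B}$. By Chernoff's bound, the good part exceeds $\sqrt t+2|W_t|$ with probability at most $e^{-\sqrt t/B}$. The bad part has mean at most $\sum_{r\in W_t}\delta_r$. Applying Markov's inequality to it, we obtain
$$\delta_t\le e^{-\sqrt t/B}+\frac2{\beta_t}\sum_{r\in W_t}\delta_r.\tag{12}$$

Fix a round $r$ that lies in some window, and let $t'$ be the last round with $r\in W_{t'}$. Every $t$ with $r\in W_t$ lies in $(r,t']$. There are fewer than $w_{t'}$ such rounds, and each has $\beta_t\ge\beta_r\ge\beta_{t'}/2$ by (3). Hence
$$\sum_{t:\,r\in W_t}\frac2{\beta_t}\le\frac{4w_{t'}}{\beta_{t'}}\le\frac12.$$
Now sum (12) over $t$, bounding $\delta_t$ by $1$ for $t<K$. For $N=\sum_{t\le T}\delta_t$ this yields
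$$N\le K+\int_0^\infty e^{-\sqrt z/B}\,dz+\frac N2=33K+\frac N2.\qquad\blacksquare$$

### 5.2 Adversarial Analysis

By Lemma 2 and (4),
$$\overline{Reg}_T-R_T\le\sum_t\varepsilon_t\le\sum_t\frac{\hat\sigma_t}{\beta_t}\le\frac27\sqrt{\mathcal D_T\log K}.$$
Using $\sum_i\sqrt{\bar y_{t,i}}\le\sqrt K$ and $H\le\log K$ in Lemma 4, we get
$$\overline{Reg}_T\le70\sqrt{KT}+8\sqrt{\mathcal D_T\log K}+C_T.$$
Up to time $T$, round $s$ is pending for at most $\min\{d_s,w_T+1\}$ rounds. So for every $\mathcal S\subseteq[T]$,
$$\mathcal D_T\le D_{\bar{\mathcal S}}+T+|\mathcal S|\sqrt{\mathcal D_T/c}.$$
Solving this quadratic inequality in $\sqrt{\mathcal D_T}$ gives
$$\sqrt{\mathcal D_T\log K}\le|\mathcal S|/7+\sqrt{D_{\bar{\mathcal S}}\log K}+\sqrt{KT}.$$
If $T\ge K$, the term $134K$ in $C_T$ is $O(\sqrt{KT})$, and Lemma 5 completes the adversarial bound. If $T<K$, the regret is at most $T\le\sqrt{KT}$. Inequality (1) is proved in Appendix C, which completes the proof of Theorem 1. $\blacksquare$

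## 6 Discussion

The simplification comes from allowing the comparison between iterates to fail. A comparison that holds on every sample path must withstand the least likely sequences of draws, and this is where $K^{1/3}$ enters the original skipping threshold. The increments $\xi_r$ have conditional mean at most one even after a failure, so failures die out by (12). Their total cost of $O(K)$ is absorbed in both regimes.

Implicit exploration served in the original proof to compare very small probabilities under different regularizers. Here $x_t$ and $y_t$ share a regularizer, and its change over time enters only through the average in (10).

We have not removed the terms $S^*$ and $\hat\sigma_{\max}/(\Delta_i\log K)$ from the stochastic bound. Schlisselberg et al. (2025) avoid them at the price of a factor $\sqrt{\log T}$ in the adversarial bound. We do not know whether that price is necessary.

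## A Details of the Undelayed Regret Analysis

We prove Lemma 4 by the standard split into penalty and stability, following the analysis of Tsallis-INF (Zimmert and Seldin, 2021).

On the simplex, $-F_t$ differs by a constant from
$$\psi_t(p)=2\sqrt t\Big(\sum_i\sqrt{p_i}-1\Big)+\beta_tH(p),$$
which vanishes at the vertices. Put $\psi_0=0$, and define
$$\Phi_t(L)=\min_p\{\langle p,L\rangle-\psi_t(p)\},\qquad Z_t=\langle y_t,\hat\ell_t\rangle+\Phi_t(L_t)-\Phi_t(L_{t+1}).$$
We have $\Phi_0(L_1)=0$ and $\Phi_T(L_{T+1})\le L_{T+1,i^*}$. Evaluating at $y_t$ gives $\Phi_{t-1}(L_t)\le\Phi_t(L_t)+(\psi_t-\psi_{t-1})(y_t)$. Telescoping yields
$$\sum_t\big(\langle y_t,\hat\ell_t\rangle-\hat\ell_{t,i^*}\big)\le\sum_t(\psi_t-\psi_{t-1})(y_t)+\sum_tZ_t.\tag{13}$$

**Penalty.** By $\sqrt t-\sqrt{t-1}\le1/\sqrt t$ and Jensen's inequality,
$$\mathbb E(\psi_t-\psi_{t-1})(y_t)\le2\sum_{i\ne i^*}\sqrt{\bar y_{t,i}/t}+b_tH(\bar y_t).$$

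**Stability.** We always have $Z_t\le\langle y_t,\hat\ell_t\rangle$, so $\mathbb E_tZ_t\le1$. We use this bound for bad rounds and for $t\le3$.

Now let $t\ge4$ be good, and write $x=x_t$ and $y=y_t$. Put $\alpha=\langle x,\hat\ell_t\rangle\in[0,1]$ and
$$v_i=\hat\ell_{t,i}-\alpha=\alpha\big(\mathbb 1(I_t=i)/x_i-1\big).$$
Then $v_i\ge-1$ and $\mathbb E_tv_i^2\le(1-x_i)/x_i$.

By (5), $Z_t$ is the maximum, over distributions $p$, of $\langle y-p,v\rangle$ minus the Bregman divergence $F_t(p)-F_t(y)-\langle\nabla F_t(y),p-y\rangle$. This divergence is at least its Tsallis part, $\sum_i\sqrt{ty_i}\,u_i^2$, where $u_i=1-\sqrt{p_i/y_i}$. Also $y_i-p_i=y_i(2u_i-u_i^2)$ and $y_iv_i\ge-\frac12\sqrt{ty_i}$. Therefore
$$Z_t\le\sum_i\max_{u\in\mathbb R}\Big\{2y_iv_iu-\tfrac12\sqrt{ty_i}\,u^2\Big\}=\frac2{\sqrt t}\sum_iy_i^{3/2}v_i^2.$$
Using $y_i\le4x_i$ and $1-x_{i^*}\le\sum_{i\ne i^*}\sqrt{x_i}$, we get
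$$\mathbb E_tZ_t\le\frac{16}{\sqrt t}\sum_i\sqrt{x_i}\,(1-x_i)\le\frac{32}{\sqrt t}\sum_{i\ne i^*}\sqrt{x_i}.$$
Jensen's inequality and Lemma 2 give $32\,\mathbb E\sqrt{x_{t,i}}\le33\sqrt{\bar y_{t,i}}$. With Lemma 3, it follows that
$$\sum_t\mathbb EZ_t\le33\sum_t\sum_{i\ne i^*}\sqrt{\bar y_{t,i}/t}+66K+3.$$

**Bias.** We have $\mathbb E_t\hat\ell_{t,i}=\theta_{t,i}\mu_{t,i}$, where $\theta_{t,i}=x_{t,i}/\max\{x_{t,i},\lambda_t\}$ in kept rounds and $\theta_{t,i}=0$ in skipped rounds. So $R_T$ exceeds the expectation of the left side of (13) by at most $\mathbb E\sum_t\sum_iy_{t,i}(1-\theta_{t,i})$.

A skipped or bad round contributes at most $1$ to this sum. In a kept good round, only arms with $x_{t,i}<\lambda_t$ contribute, each at most $4x_{t,i}(1-x_{t,i}/\lambda_t)\le\lambda_t$. The total bias is thus at most $S^*+66K+K\sum_t\lambda_t$.

Adding the three bounds proves Lemma 4. $\blacksquare$

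## B A Proof of Lemma 5

As in Masoudian et al. (2024), we exchange the order of summation. Write $m(z)=\min\{1,\hat\sigma_{\max}/\sqrt z\}$.

Suppose $\lambda_s>0$, and put $a=s+d_s$ and $u=(\mathcal D_a-\mathcal D_s)/\mathcal D_a$. Then $s\in Q_t$ exactly for $s<t\le a$. By (2), $d_s<w_a\le\sqrt{\mathcal D_a}$, so $u\le m(\mathcal D_a)$. Hence
$$\lambda_s=e^{-1/u}\le u^2\le\sum_{t:\,s\in Q_t}\frac{\hat\sigma_t}{\mathcal D_t}\,m(\mathcal D_t).$$
Also $|Q_t|\le\min\{\sqrt{\mathcal D_t},\hat\sigma_{\max}\}=\sqrt{\mathcal D_t}\,m(\mathcal D_t)$. Summing over $s$ and applying (4),
$$\sum_s\lambda_s\le\sum_t\hat\sigma_t\frac{m(\mathcal D_t)^2}{\sqrt{\mathcal D_t}}\le\int_0^\infty\frac{m(z)^2}{\sqrt z}\,dz=4\hat\sigma_{\max}.\qquad\blacksquare$$

## C A Bound on $S^*$

We use the observation of Zimmert and Seldin (2020) that every skip raises the threshold for later skips.

Fix $\mathcal S\subseteq[T]$. List the skipped rounds outside $\mathcal S$ as $s_1,\dots,s_n$, in the order of their skipping times $t_1\le\dots\le t_n$. Let $a_j=t_j-s_j\in[1,d_{s_j}]$ and $A_j=a_1+\dots+a_j$.

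Round $s_j$ is pending in $a_j$ rounds, the last of which is $t_j$, so $A_j\le\mathcal D_{t_j}$. The skipping test then gives $a_j\ge w_{t_j}\ge\sqrt{A_j/c}$. By (4),
$$n\le\sum_{j=1}^na_j\sqrt{c/A_j}\le2\sqrt{cA_n}.$$
Since $A_n\le D_{\bar{\mathcal S}}$, we obtain $S^*\le|\mathcal S|+2\sqrt{cD_{\bar{\mathcal S}}}$. For $\mathcal S=\varnothing$ we have $n=S^*$ and $A_n\le S^*d_{\max}$, which gives $S^*\le4c\,d_{\max}$. This proves (1). $\blacksquare$
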